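# Learning belief propagation without feedback: Direct random target projection reaches the Bayes error on observable latent trees

Claude

*Autonomous unpublished manuscript*

## Abstract

While direct random target projection (DRTP) trains hidden layers without any error signal, its original analysis covers only linear hidden layers and one training example. In this work, we prove that the unmodified rule learns Bayes-optimal inference in latent tree models of any depth. We assume that the tree is known, that degrees and alphabets are bounded, and that hidden states have probabilities bounded below. We also assume that each hidden state is σ-observable from the label and a bounded number of known neighboring pixels. The network is a randomly initialized, locally connected tanh network with prescribed widths and initialization scales. All its layers are updated simultaneously at one constant learning rate. On a tree with $n$ leaves, its expected error, averaged over training, is within ε of the Bayes error. The network size and the number of examples are polynomial in $n$, $1/\sigma$ and $1/\varepsilon$, with large exponents. In most rounds, the hidden activations are nearly binary and encode the belief propagation messages. The class includes problems on which fixed bounded features need exponential size or exponential readout weights to reach a small cross-entropy.

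## 1. Introduction

Deep networks classify by composing simple features into complex ones. Backpropagation (BP) [1] learns these features by telling each unit how it affects the output error. Feedback alignment [2] and direct feedback alignment [3] send this error through fixed random weights. Frenkel, Lefebvre and Bol [4] removed the error altogether: in their DRTP algorithm, a hidden unit receives only a fixed random number attached to the label. Whether such a signal can build a deep hierarchy of features has remained unclear, for two reasons.

First, the theory of these rules says little about learned hierarchies. The proof in [4] compares the directions of the DRTP and BP updates for linear hidden layers and a single example. Later convergence analyses of random feedback [5, 6] rely on the output error. Gated linear networks [7] learn without a backward pass, but each of their neurons computes its own prediction error. A DRTP hidden unit is never told whether any prediction was right.

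Second, learning a hierarchy is hard to prove even when errors are available. A standard test case is a latent tree model [8, 9], for which the optimal classifier is belief propagation [10]. Spectral algorithms learn such models under rank conditions [11, 12]. For neural networks, Mei [13] showed that convolutional architectures can approximate belief propagation, and bounded the sample complexity of an empirical risk minimizer. Training guarantees are known for layerwise procedures on certain hierarchical image models [14], on tree-structured circuits [15], and on hierarchies with labeled intermediate concepts [16]. The closest result is due to Ren, Dandi, Krzakala and Lee [17]. They solve one ridge regression per level to learn non-ambiguous random hierarchy models, in which the input determines every hidden symbol.

We prove that DRTP reaches the Bayes error in polynomial time on bounded, observable latent tree models with a known tree. The result goes beyond these training guarantees in three ways. First, no hidden unit receives an error, global or local. Second, the models may be noisy and ambiguous, so the network must learn to propagate uncertainty. Third, all levels learn at once, and the tree depth may be linear in the input length. The price is a specific architecture, a guarantee averaged over training time, and a polynomial of high degree. The sample bounds of [17] are much sharper on their class, which also allows large alphabets.

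## 2. Results

### 2.1. A saturating DRTP unit counts labels

Let $c^*\in\{1,\dots,C\}$ be the label and $y^*$ its one-hot encoding. Write $\bar h=(h,1)$ for an input $h$ extended by a bias coordinate. A hidden unit with parameters $w$ computes $\tanh z$, where $z=w\cdot\bar h$, and owns a fixed random vector $b\in[-1,1]^C$. The output layer computes $\hat y=\operatorname{softmax}(W\bar h)$. The DRTP updates [4, Algorithm 1] are

$$
w\leftarrow w+\eta\, b_{c^*}\operatorname{sech}^2(z)\,\bar h,\qquad W\leftarrow W+\frac{\eta}{C}(y^*-\hat y)\,\bar h^{T}. \tag{1}
$$

Our starting point is the change of variable

$$
\Phi(z)=\frac z2+\frac{\sinh 2z}{4},\qquad \Phi'(z)=\cosh^2 z .
$$

Informally, suppose that distinct inputs are orthogonal and that $\omega=\eta\|\bar h\|_2^2$ is small. Since $\Phi'$ cancels the factor $\operatorname{sech}^2 z$, each presentation of an input adds about $\omega b_{c^*}$ to its value of $\Phi(z)$. If the input has appeared with label counts $\nu\in\mathbb N^C$, the unit saturates at

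$$
\operatorname{sign}(\tau+b\cdot\nu),
$$

where $\tau$ is set by the initial bias. A DRTP layer thus stores the label histogram of each input in a random-hyperplane code, of the kind used for hashing in [18]. Lemmas 2 and 3 make this precise.

### 2.2. In observable latent trees, local statistics determine the hidden-state posterior

**Latent tree models.** Consider a rooted tree with $n\ge2$ leaves, in which every internal node has at least two children. Each node $v$ has a random state $s_v$, and the state of the root is the label. Going down the tree, the states of the children of $v$ are drawn jointly from an arbitrary distribution that depends only on $v$ and $s_v$. The state of a leaf is a patch of $\pm1$ pixels, and the input $x$ consists of all pixels.

Internal nodes other than the root are called *hidden*. We write $x_v$ for the pixels below $v$ and $\pi_v$ for the law of $s_v$. The belief propagation message of $v$ is $p_v=P(s_v=\cdot\mid x_v)$.

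For an integer $q\ge2$, the model is **$q$-bounded** if there are at most $q$ classes, $q$ children per node and $q$ pixels per leaf, and every state of every hidden node has probability at least $1/q$.

**Observability.** Each hidden node $v$ is assigned $J_v\le q$ *context pixels* $\xi_{v,1},\dots,\xi_{v,J_v}$, located below its parent but not below $v$. We allow $J_v=0$ and set $\xi_{v,0}=1$. Define the matrices

$$
L^{\pm}_{v,j}(c,s)=P(c^*=c,\ \xi_{v,j}=\pm1\mid s_v=s).
$$

The model is **σ-observable** if, for every hidden node $v$ and every real vector $g$,

$$
\max_{0\le j\le J_v}\|L^+_{v,j}\,g\|_1\ \ge\ \sigma\|g\|_1 . \tag{2}
$$

This is a rank condition of the type used in [11, 12]. It says that different beliefs about $s_v$ give different predictions of the label or the context. It covers the following bounded models (see Supplementary Note 2 for the last two).

- Models in which every matrix $P(c^*\mid s_v)$ has full column rank. No context is needed.
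- Markov models on trees of depth $O(\log n)$ whose transition determinants are bounded away from zero, with $\sigma=n^{-O(1)}$. The label may be binary even if the hidden alphabet is larger.
- Hidden Markov chains in which the matrix from the current state to the next observation has full column rank. Here the tree depth is $n-1$.

### 2.3. DRTP reaches the Bayes error at any depth

The network has one module per internal node. In each module, a narrow layer feeds a few columns of wide layers, and each column ends in another narrow layer. Section 4 specifies everything in terms of one integer $m$. The network depends on the tree and the context positions, but not on the probabilities of the model. It has $n\,m^{O(q^3)}$ weights and is trained for $T=m^{10q^3}$ rounds, with one fresh example per round. We write $o_v$ for the output of the module at $v$.

***Theorem.*** *For every $q\ge2$ there is a constant $\alpha$ with the following property. Let $\sigma,\varepsilon\in(0,1]$, and let the examples be drawn independently from a $q$-bounded, σ-observable latent tree model with $n$ leaves. Let $m\ge(n/(\sigma\varepsilon))^{\alpha}$, and train the network of Section 4 by (1). Let $t$ be uniform in $\{1,\dots,T\}$, and let the superscript $t$ denote values in round $t$, before the update. Then, over the initial random draws, the data and $t$:*

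1. *$\mathbb E\,\mathrm{KL}\big(P(c^*=\cdot\mid x^t)\,\|\,\hat y^t\big)\le\varepsilon$, and the error probability of $\arg\max\hat y^t$ exceeds the Bayes error by at most ε.*
2. *For every hidden node $v$ there is a map $d_v$, determined by the model and the initial draws, such that $\mathbb E\,\|d_v(\operatorname{sign}o_v^t)-p_v^t\|_1\le\varepsilon$.*
3. *With probability at least $1-\varepsilon$, all hidden activations are within ε of $\pm1$, and each $\operatorname{sign}o_v^t$ lies in a set of at most $m^{2q^3}$ patterns fixed at initialization.*

Since $x^t$ is fresh, statement 1 bounds the test error of the network stopped at a random time. Statements 2 and 3 say that each module compresses its receptive field into $O(\log m)$ bits that retain the belief propagation message.

The main difficulty is that every module learns while the meaning of its inputs is changing. Waiting for each level to settle would lose a polynomial factor per level. Instead, we show that each module encodes a running histogram of its *unobserved* hidden state. It therefore acts as an online predictor of that state, with a regret bound that holds however its inputs change. These regret bounds compose along the tree with only a polynomial loss overall. The full proof is in Supplementary Note 1.

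### 2.4. Fixed features need exponential resources on the same class

The baseline in [4] is shallow learning, in which the hidden layers are frozen. To compare it with DRTP, fix $a\in\{0,1\}^n$ with $a_1=1$. Let $x_1$ be uniform in $\{\pm1\}$, and define

$$
s_i=\prod_{j\le i}x_j^{a_j},\qquad P(x_{i+1}=1\mid x_1,\dots,x_i)=\frac{1+n^{-2}s_i}{2}. \tag{3}
$$

The label is $s_n$. It is the parity of an unknown set of bits, under a nearly uniform input distribution.

***Proposition.*** *The models (3) are 3-bounded and $1/(3n^2)$-observable, with a common tree and common context positions. Hence one DRTP network reaches time-averaged expected cross-entropy at most ε on each of them, with resources polynomial in $n/\varepsilon$.*

*In contrast, let $\phi$ be any vector of at most $2^{n/4}$ features with values in $[-1,1]$, chosen independently of $a$. On average over $a$, the best logistic readout $w\cdot\phi$ with $\|w\|_2\le2^{n/4}$ has cross-entropy at least $(1-1/n)(\log2-2^{-n/8})$.*

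The lower bound is a standard orthogonality argument; see [19] for a similar use of parities.

## 3. Discussion

The accuracy gap between DRTP and error-driven rules is attributed in [4] to the missing error magnitude. The theorem shows that, on observable latent trees, a suitable network closes this gap without restoring any error signal. It also gives a role to the saturation of hidden activations reported in [4]. The saturated units form a finite code for the posterior, and this finite code is what lets the next level keep learning.

Observability cannot simply be dropped. If the bias in (3) is removed and the label is flipped with constant probability, the problem becomes learning parity with noise. No polynomial-time algorithm is believed to solve that problem, with or without feedback. Mossel and Roch [11] identified this obstruction for hidden Markov models.

Several ingredients come from earlier work. Representing a hidden state by the predictions it induces is the principle of spectral learning [12]. Using label statistics for this purpose is central to [9, 14, 17]. Decorrelation by deep random layers is studied in [20, 21], and the two regret bounds we use are classical [22, 23]. The new steps are the counting identity for DRTP, the recovery of hidden-state histograms from its saturated outputs, and the composition of the resulting regret bounds under simultaneous training.

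Finally, the theorem establishes what the rule can learn, and its sizes are far from practical. The layers with large initial weights follow (1) but are too saturated to change appreciably, so learning takes place in the last layer of each column. The tree must be known, and weights are not shared. We make no claim about the final iterate or about training beyond $T$ rounds.

## 4. Materials and Methods

**Sizes.** Logarithms are natural. Given $m$, set

$$
N=m^{2q^3},\quad T=N^5,\quad M=T^5,\quad D=\lceil18\log T\rceil,\quad G=T^9,\quad \eta=\frac{m^{-3}}{M+1}.
$$

**Architecture.** The output of a leaf is its patch of pixels. The module at a hidden node $v$ consists of the following fully connected tanh layers.

- A *key layer* of $m$ units reads the outputs of the children of $v$.
- For each $j=0,\dots,J_v$, column $j$ is a stack of $D$ *mixing layers* of $M$ units. Its first layer reads the key layer and $\xi_{v,j}$.
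- Each column ends in a *code layer* of $m$ units.

The output $o_v$ consists of the code layer activations together with the context pixels of $v$. The root module has only the column $j=0$, with its code layer replaced by the softmax output layer. When no contexts are used, the network is a tree of ordinary multilayer perceptrons.

**Initialization.** All draws are independent. Key and mixing layers have $\mathcal N(0,G^2)$ weights and biases. Code layers have zero weights, and biases uniform in $[-\frac12\log T,\frac12\log T]$. The output layer starts at zero. The vector $b$ of every hidden unit is uniform in $[-1,1]^C$.

**Training.** In each of the $T$ rounds, the network processes one example, and every weight and bias is updated by (1). Arithmetic is exact.

## Supplementary Note 1. Detailed proof of the theorem

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $q$. Put

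$$
\omega=m^{-3},\qquad \zeta=T^{-2},\qquad \gamma=m^{-1/2},\qquad T_0=T^{3/4},\qquad \delta=\sqrt{20\gamma/\sigma}.
$$

By increasing $\alpha$, we may assume that $m$ exceeds any given constant and that $\delta\le1$. Note that $N\ge m^{16}$. We write $c^t$ for the label in round $t$ and set $\operatorname{sign}0=1$. We drop the index $v$ when the node is fixed.

***Network dynamics.*** Let $\mathcal F_t$ be generated by the initial draws and the first $t$ examples, including their hidden states. We use two structural facts.

- **(F1)** Since there is no feedback, the sequence of inputs to a layer is determined by the data and the draws of the layers preceding it.
- **(F2)** The input to the key layer of $v$ in round $t$ is a function of $\mathcal F_{t-1}$ and $x_v^t$. Indeed, the context pixels of all strict descendants of $v$ lie below $v$.

The *key* of an input is the vector of signs of its pre-activations in the *initial* key layer. Let $\kappa^t$ be the key in round $t$. The *address* of round $t$ in column $j$ is the pair $(\kappa^t,\xi_j^t)$. We define two histograms:

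- $\nu_j^t$ counts the labels of the earlier rounds with the same address in column $j$;
- $H^t$ counts the states $s_v$ of the earlier rounds with the same key.

Let $h_j^t$ be the output of the last mixing layer of column $j$, and put $K_j(l,t)=\bar h_j^l\cdot\bar h_j^t/(M+1)$.

For a code unit with initial bias $\beta$, put $\tau=\Phi(\beta)/\omega$. Let $\mathcal V=\{\nu\in\mathbb N^C:\|\nu\|_1\le T\}$. For $\nu\in\mathcal V$, let $S_j(\nu)\in\{\pm1\}^m$ list the values $\operatorname{sign}(\tau+b\cdot\nu)$ over the code units of column $j$. Almost surely none of these arguments vanishes. Since $m$ hyperplanes cut $\mathbb R^C$ into at most $(m+1)^C$ regions, $S_j$ takes at most that many values.

A *symbol* of a hidden node is a vector $\big((S_j(\nu_j))_{j\ge0},(\xi_j)_{j\ge1}\big)$ with $\nu_j\in\mathcal V$ and $\xi_j=\pm1$. A symbol of a leaf is a patch of positive probability. A *regular input* of $v$ is a tuple of symbols of its children, and its key is a *regular key*. The number of regular inputs is at most

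$$
\big(2^q(m+1)^{q(q+1)}\big)^q\le N .
$$

This bound does not depend on the level of $v$ or on time.

***Lemma 1.*** *At each internal node, the following hold with probability $1-O(1/m)$.*

*(a) Distinct regular inputs have distinct keys. Any vector within sup-distance $N^{-2}$ of a regular input has the key of that input.*

*(b) In every round, all key and mixing activations are within $e^{-T}$ of $\pm1$.*

*(c) For all $j,l,t$, the value $K_j(l,t)$ is within $2\zeta$ of 1 if rounds $l$ and $t$ have the same address, and within $2\zeta$ of 0 otherwise.*

*Proof.* Condition on the data and the draws of the lower modules. By (F1), this fixes the module's input sequence and its regular inputs. Write the initial parameters of a key or mixing unit as $Gw$, with $w$ standard Gaussian. Since $\|\bar h\|_2\ge1$, we have $P(|w\cdot\bar h|\le r)\le r$ for any fixed $h$.

(a) Regular inputs are sign vectors of dimension $O(m)$. Two distinct ones, extended by the bias coordinate, form an angle $\Omega(m^{-1/2})$. Each key unit separates them with probability equal to this angle divided by $\pi$. So two of them share a key with probability at most $N^2e^{-\Omega(\sqrt m)}$.

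By a union bound and Markov's inequality, with probability $1-O(1/m)$ all key units and regular inputs $a$ satisfy $|w\cdot\bar a|>1/(Nm^2)$ and $\|w\|_1\le m^3$. As $m^3N^{-2}<1/(Nm^2)$, a perturbation of size $N^{-2}$ changes no sign.

(b) Define an ideal module by keeping the initial parameters and replacing tanh by sign in the key and mixing layers. Feed it the actual inputs of the module. It has $O(TMD)$ pre-activations over all rounds, and the inputs of each layer are independent of that layer's parameters. With probability $1-O(D/T)$, all these pre-activations have magnitude at least $GT^{-7}=T^2$, and all units have $\|w\|_1\le M^3$.

The updates (1) change a unit's pre-activation on any input by at most $\eta T(M+1)\le T$. An input perturbation of sup-norm $e^{-T}$ changes its initial pre-activation by at most $GM^3e^{-T}\le1$. By induction over layers, each actual pre-activation has the ideal sign and magnitude at least $T^2-T-1\ge T$. Each activation is therefore within $2e^{-2T}\le e^{-T}$ of its ideal value.

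(c) By the proof of (b), it suffices to prove the claim for the ideal module with error $\zeta$. Equal addresses give equal ideal outputs. For two distinct addresses that occur, let $\rho_i$ be the cosine between their extended ideal activation vectors after $i$ mixing layers. The bias coordinate ensures that $|\rho_0|\le1-2/(m+2)\le1-\zeta$.

Given the previous layer, the products of the two activations of each unit are independent signs with mean $\frac2\pi\arcsin\rho_i$. By Hoeffding's inequality, with probability $1-O(T^2D)e^{-\Omega(T)}$,

$$
\big|\rho_{i+1}-\tfrac2\pi\arcsin\rho_i\big|\le\zeta/24
$$

for all pairs, layers and columns. The Taylor coefficients of $\frac2\pi\arcsin r$ are nonnegative and sum to one. Thus, for $r\in[0,1]$,

$$
\tfrac2\pi\arcsin r\le\tfrac2\pi r+\big(1-\tfrac2\pi\big)r^2\le r-\tfrac13r(1-r).
$$

Set $r_0=1-\zeta$ and $r_{i+1}=\max\{\zeta,\ r_i-\frac14r_i(1-r_i)\}$. Since $r_i(1-r_i)/12\ge\zeta/24$, induction gives $|\rho_i|\le r_i$. Until the sequence reaches $\zeta$, each step multiplies $r_i/(1-r_i)$ by $(3+r_i)/(4+r_i)\le4/5$. As $(4/5)^D\le\zeta^2$, we obtain $r_D=\zeta$. ∎

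***Lemma 2.*** *Suppose that Lemma 1(c) holds at a hidden node. Then the pre-activation of each code unit in column $j$ satisfies, in every round,*

$$
\Phi(z^t)/\omega=\tau+b\cdot\nu_j^t+O\big(1+\omega\|\nu_j^t\|_1\big).
$$

*Moreover, $\tanh z^t$ is within $N^{-2}$ of $\operatorname{sign}(\tau+b\cdot\nu_j^t)$ whenever*

$$
\|\nu_j^t\|_1\ge T_0\qquad\text{and}\qquad|\tau+b\cdot\nu_j^t|\ge m^{-2}\|\nu_j^t\|_1 . \tag{4}
$$

*Proof.* We use that $\log\cosh^2$ is 2-Lipschitz and that

$$
\cosh^2z\le1+2|\Phi(z)|,\qquad|\Phi(z)|\le e^{2|z|}. \tag{5}
$$

Fix $t$. For $l\le t$, let $\tilde z_l$ be the pre-activation that the parameters at the start of round $l$ give to the input $h_j^t$. Then $\tilde z_1=\beta$, $\tilde z_t=z^t$, and

$$
\tilde z_{l+1}=\tilde z_l+\omega\,b_{c^l}\operatorname{sech}^2(z^l)\,K_j(l,t).
$$

By the mean value theorem, there is $z'$ with $|z'-\tilde z_l|\le\omega$ such that

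$$
\Phi(\tilde z_{l+1})-\Phi(\tilde z_l)=\omega\,b_{c^l}\,K_j(l,t)\,\frac{\cosh^2z'}{\cosh^2z^l}. \tag{6}
$$

If $l$ and $t$ have the same address, then

$$
|z^l-\tilde z_l|\le\omega\sum_{i<l}|K_j(i,l)-K_j(i,t)|\le4\zeta\omega T\le\omega .
$$

In this case (6) equals $\omega b_{c^l}+O(\omega^2)$. If the addresses differ and $|\Phi(\tilde z_l)|\le T$, then (5) shows that (6) is $O(\omega\zeta T)=O(\omega/T)$.

Initially $|\Phi(\beta)|\le T/4$, and in both cases the increment has magnitude at most $2\omega$. By induction, $|\Phi(\tilde z_l)|\le T$ throughout. Summing (6) over $l<t$ proves the first claim.

Under (4), the error term is $O(m^{-3}\|\nu_j^t\|_1)$, which is at most half of $|\tau+b\cdot\nu_j^t|$. Hence $z^t$ has the stated sign, and $|\Phi(z^t)|\ge m^{-5}T_0/2\ge N^3$. By (5), $1-|\tanh z^t|\le2e^{-2|z^t|}\le N^{-2}$. ∎

***Lemma 3.*** *At each hidden node, with probability $1-O(1/m)$, for all $j$ and all $\nu,\nu'\in\mathcal V$,*

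$$
S_j(\nu)=S_j(\nu')\ \Longrightarrow\ \|\nu-\nu'\|_1\le\gamma\big(\omega^{-1}+2\max\{\|\nu\|_1,\|\nu'\|_1\}\big).
$$

*Proof.* Since $\Phi(\frac12\log T)\ge\omega T$, the range of $\tau$ contains $[-T,T]$. By (5), its density at a point $r$ of this interval is at least $1/\big((\omega^{-1}+2|r|)\log T\big)$.

A unit separates $\nu$ from $\nu'$ if $-\tau$ lies between $b\cdot\nu$ and $b\cdot\nu'$. These endpoints have magnitude at most $\max\{\|\nu\|_1,\|\nu'\|_1\}$. By Jensen's inequality, their expected distance is at least $\|\nu-\nu'\|_\infty/2\ge\|\nu-\nu'\|_1/(2C)$.

A pair that violates the stated inequality is therefore separated by each unit, independently, with probability at least $\gamma/(2C\log T)$. The total failure probability is at most

$$
(q+1)(T+1)^{2C}\exp\big(-\sqrt m/(2C\log T)\big)=O(1/m). \qquad ∎
$$

***Lemma 4.*** *At each hidden node, with probability $1-O(1/m)$, for all $j$ and $t$,*

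$$
\big\|\nu_j^t-L_j^{\xi_j^t}H^t\big\|_1\le\gamma T_0 .
$$

*Proof.* Fix $j$. Define a vector $X_t$, indexed by keys $\kappa$, signs $\xi$ and classes $c$, by

$$
X_t(\kappa,\xi,c)=\sum_{l\le t}\mathbf 1\{\kappa^l=\kappa\}\Big(\mathbf 1\{\xi_j^l=\xi,\ c^l=c\}-L_j^{\xi}(c,s_v^l)\Big).
$$

Given $s_v^l$, the pair $(\xi_j^l,c^l)$ is independent of $x_v^l$ and $\mathcal F_{l-1}$. By (F2), $X_t$ is thus a martingale. Its increments have expected squared Euclidean norm at most 1. Doob's inequality gives $\max_t\|X_t\|_2^2\le mT$ with probability at least $1-1/m$.

The vector in the lemma is $X_{t-1}(\kappa^t,\xi_j^t,\cdot)$. Its $\ell_1$ norm is then at most $\sqrt{CmT}\le\gamma T_0$. ∎

***Implicit predictors.*** For a histogram $H$ and a probability vector $p$ on at most $q$ states, define the Laplace estimate and a smoothed vector by

$$
\lambda(H)=\frac{H+\mathbf 1}{\|H+\mathbf 1\|_1},\qquad p^\circ=\frac{p+\delta\mathbf 1}{\|p+\delta\mathbf 1\|_1}.
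$$

Since $\delta\ge m^{-1/2}$, the following hold entrywise:

$$
p^\circ\ge1/m,\qquad p^\circ\ge e^{-q\delta}p,\qquad e^{-\delta}\le \frac{p^\circ}{(p')^\circ}\le e^{\delta}\ \text{ if }\|p-p'\|_1\le\delta^2. \tag{7}
$$

Set $\hat p_v^t=\lambda(H_v^t)^\circ$ at a hidden node, $\hat p_v^t=\hat y^t$ at the root, and $\hat p_v^t=p_v^t$ at a leaf. By (F2), each $\hat p_v^t$ is a function of $\mathcal F_{t-1}$ and $x_v^t$. At a hidden node it is built from states that the network never sees. The next lemma shows that the module's output nevertheless encodes it.

Let $\mathcal E$ be the event that the conclusions of Lemmas 1, 3 and 4 hold at all nodes. Then $P(\mathcal E)=1-O(n/m)$. Call a round *good* if $\mathcal E$ holds and every code unit of the network satisfies (4) in that round. Let $T_{\rm bad}$ be the number of other rounds, which we call *bad*.

***Lemma 5.*** *We have $\mathbb E\,T_{\rm bad}=O(nT/m)$. There are maps $d_v$, determined by the model and the initial draws, such that in every good round:*

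*(a) at each hidden node, $o_v^t$ is within $N^{-2}$ of a symbol, and $e^{-\delta}\le d_v(\operatorname{sign}o_v^t)/\hat p_v^t\le e^{\delta}$ entrywise;*

*(b) at each internal node, $\kappa^t$ is the key of the regular input $(\operatorname{sign}o_u^t)_u$, where $u$ ranges over the children.*

*Proof.* Suppose that $\mathcal E$ holds and that all code units of $v$ satisfy (4). By Lemma 2, $o_v^t$ is within $N^{-2}$ of the symbol $\big((S_j(\nu_j^t))_j,(\xi_j^t)_j\big)$. If this holds for all hidden children of a node, Lemma 1(a) gives (b) at that node.

*Counting bad rounds.* On $\mathcal E$, consider a bad round and a lowest node at which (4) fails. By the preceding paragraph, the key at this node is regular. Each column has at most $2N$ addresses with a regular key. Each of them is visited at most $\lceil T_0\rceil$ times with a count below $T_0$. Failures of the first condition in (4) thus account for $O(NT_0)=O(T/m)$ rounds per node.

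For the second condition, (F1) shows that $\nu_j^t$ is independent of the unit's pair $(b,\tau)$. If $\nu_j^t\ne0$, condition on $\nu_j^t$, on $\tau$, and on all entries of $b$ except the one multiplying the largest count. The second condition then fails with probability at most $m^{-2}\|\nu_j^t\|_1/\|\nu_j^t\|_\infty\le Cm^{-2}$. Summing over the $O(nm)$ code units and all rounds, and adding $T\,P(\mathcal E^c)$, proves the bound on $\mathbb E\,T_{\rm bad}$.

*Decoding.* Call a histogram $H$ *compatible* with a symbol $((a_j),(\xi_j))$ if $\|H\|_1\ge T_0$ and there are $\nu_j\in\mathcal V$ such that, for all $j$,

$$
S_j(\nu_j)=a_j,\qquad\|\nu_j\|_1\le\|H\|_1,\qquad\|\nu_j-L_j^{\xi_j}H\|_1\le\gamma\|H\|_1 .
$$

In a good round, $H^t$ is compatible with $\operatorname{sign}o_v^t$, by (4) and Lemma 4.

Let $H$ and $H'$ be compatible with the same symbol, with $R=\|H\|_1\ge\|H'\|_1$. On $\mathcal E$, Lemma 3 gives $\|\nu_j-\nu_j'\|_1\le3\gamma R$, because $\omega^{-1}\le T_0$. Therefore $\|L_j^{\xi_j}(H-H')\|_1\le5\gamma R$ for all $j$.

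Since $\xi_0=1$ and $L_j^++L_j^-=L_0^+$, it follows that $\|L_j^+(H-H')\|_1\le10\gamma R$ for all $j$. By (2), $\|H-H'\|_1\le10\gamma R/\sigma$. Hence

$$
\|\lambda(H)-\lambda(H')\|_1\le2\|H-H'\|_1/R\le\delta^2 .
$$

For each symbol $a$ that has a compatible histogram, choose one, $H_a$, and set $d_v(a)=\lambda(H_a)^\circ$. Let $d_v$ be uniform on all other sign vectors. Statement (a) now follows from (7). ∎

***Belief propagation.*** For an internal node $v$ and probability vectors $\hat p_u$ at its children, define

$$
\Psi_v\big((\hat p_u)_u\big)(s)\ \propto\sum_{(s_u)_u}P\big(s_v=s,(s_u)_u\big)\prod_u\frac{\hat p_u(s_u)}{\pi_u(s_u)} .
$$

The sum runs over states of positive probability, and $\Psi_v$ is uniform if the normalizer vanishes. By Bayes' rule, $\Psi_v((p_u)_u)=p_v$. Put $A=(q+1)^q$.

***Lemma 6.*** *For each hidden child $u$ of $v$, let $\hat p_u$ be a strictly positive probability vector that depends only on $x_u$. For each leaf child, let $\hat p_u=p_u$. Put $\epsilon_u=\mathbb E\,\mathrm{KL}(p_u\|\hat p_u)$. Then*

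$$
\mathbb E\,\mathrm{KL}\big(p_v\,\|\,\Psi_v((\hat p_u)_u)\big)\le\sum_u\epsilon_u+A\sum_{u<u'}\sqrt{\epsilon_u\epsilon_{u'}} .
$$

*Proof.* Consider the measure

$$
Q\big(s_v,(s_u)_u,(x_u)_u\big)=P\big(s_v,(s_u)_u\big)\prod_u\frac{P(x_u)\,\hat p_u(s_u\mid x_u)}{\pi_u(s_u)} .
$$

The true joint law $P$ is given by the same formula with $p_u$ in place of $\hat p_u$. Thus $\mathbb E\log(P/Q)=\sum_u\epsilon_u$.

Let $Z$ be the total mass of $Q$. Under $Q/Z$, the conditional law of $s_v$ given $x_v$ is $\Psi_v((\hat p_u)_u)$. By the chain rule for relative entropy, the left side of the lemma is at most $\mathrm{KL}(P\|Q/Z)=\sum_u\epsilon_u+\log Z$.

Put $g_u=(\mathbb E\hat p_u)/\pi_u-1$, so that $Z=\mathbb E\prod_u(1+g_u(s_u))$ and $\mathbb E\,g_u(s_u)=0$. For a leaf, $g_u=0$. For a hidden child, convexity gives $\mathrm{KL}(\pi_u\|\mathbb E\hat p_u)\le\epsilon_u$. Pinsker's inequality and $\pi_u\ge1/q$ then give $\|g_u\|_\infty\le q\min\{1,\sqrt{\epsilon_u}\}$.

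When the product defining $Z$ is expanded, the linear terms vanish. Every other nonconstant term contains at least two factors, so

$$
\log Z\le Z-1\le q^2(1+q)^{q-2}\sum_{u<u'}\sqrt{\epsilon_u\epsilon_{u'}} . \qquad ∎
$$

***Lemma 7.*** *Fix an internal node $v$, and write $\ell^t(p)=-\log p(s_v^t)$. Almost surely,*

$$
\sum_{t\le T}\ell^t(\hat p_v^t)\le\sum_{t\le T}\ell^t\big(\Psi_v((\hat p_u^t)_u)\big)+O\big(\delta T+T_{\rm bad}\log m\big).
$$

*Proof.* On $\mathcal E$, each regular key $\kappa$ comes from a unique tuple of symbols $(a_u)_u$. Define

$$
F(\kappa)=\Psi_v\big((d_u(a_u))_u\big)^\circ ,
$$

where $d_u(a_u)$ is the point mass at $a_u$ if $u$ is a leaf. The map $F$ does not depend on time.

Changing the entries of each argument by factors in $[e^{-\delta},e^{\delta}]$ changes those of $\Psi_v$ by factors in $[e^{-2q\delta},e^{2q\delta}]$. So, by Lemma 5 and (7), every good round satisfies

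$$
\ell^t(F(\kappa^t))\le\ell^t\big(\Psi_v((\hat p_u^t)_u)\big)+3q\delta .
$$

In a bad round with a regular key, $\ell^t(F(\kappa^t))\le\log m$. All losses are nonnegative. On $\mathcal E$, it therefore suffices to prove

$$
\sum_{t\le T}\ell^t(\hat p_v^t)\le\sum_{t:\ \kappa^t\text{ regular}}\ell^t(F(\kappa^t))+O\big(\delta T+T_{\rm bad}\log m\big). \tag{8}
$$

*Hidden nodes.* By (7), every round costs at most $\log m$. This proves the lemma outside $\mathcal E$, where $T_{\rm bad}=T$. It also covers the rounds with an irregular key, which are bad.

Now fix a regular key. Suppose that it occurs $R$ times, with final histogram $H$ on the $k\le q$ states of $v$. The probabilities that the successive Laplace estimates assign to the realized states have product

$$
\binom{R+k-1}{k-1}^{-1}\binom{R}{H}^{-1},
$$

where the second factor uses the multinomial coefficient. Every probability vector $p$ satisfies $\binom RH\prod_sp(s)^{H(s)}\le1$. Hence, over the rounds with this key,

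$$
\sum\ell^t(\lambda(H^t))\le\sum\ell^t(F(\kappa))+q\log(T+1).
$$

Smoothing adds at most $q\delta$ per round, and $Nq\log(T+1)\le\delta T$. Summing over regular keys proves (8).

*The root.* The output update in (1) is online gradient descent, started at zero with step $\eta/C$, on the convex losses $f_t(W)=\ell^t(\operatorname{softmax}(W\bar h^t))$. The gradients have squared norm at most $2(M+1)$. Telescoping $\|W^t-U\|_F^2$ gives the standard bound [23], valid for every sequence and every matrix $U$:

$$
\sum_tf_t(W^t)\le\sum_tf_t(U)+\frac{C(M+1)\|U\|_F^2}{2\omega}+\omega T .
$$

Outside $\mathcal E$, the choice $U=0$ proves the lemma. On $\mathcal E$, choose one round $t(\kappa)$ for each regular key that occurs, and set

$$
U=\frac1{M+1}\sum_\kappa\log F(\kappa)\,\big(\bar h^{t(\kappa)}\big)^T .
$$

By the triangle inequality, $(M+1)\|U\|_F^2\le CN^2\log^2m$. Since $T=N^5$, the last two terms of the bound are $O(\delta T)$.

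By Lemma 1(c), $U\bar h^t$ is within sup-distance $2N\zeta\log m\le\delta$ of $\log F(\kappa^t)$ if $\kappa^t$ is regular, and of $0$ otherwise. The cross-entropy is 2-Lipschitz in the sup-norm of the logits. Thus $f_t(U)\le\ell^t(F(\kappa^t))+2\delta$ for regular keys, and $f_t(U)\le\log C+2\delta$ in the remaining rounds, which are bad. This proves (8). ∎

***Proof of the theorem.*** Define

$$
r_v=\frac1T\sum_{t\le T}\mathbb E\,\mathrm{KL}(p_v^t\|\hat p_v^t),
$$

which vanishes at the leaves. If $p$ is a function of $\mathcal F_{t-1}$ and $x_v^t$, then $\mathbb E[\ell^t(p)-\ell^t(p_v^t)]=\mathbb E\,\mathrm{KL}(p_v^t\|p)$.

Subtract $\sum_t\ell^t(p_v^t)$ from both sides of Lemma 7 and take expectations. Apply Lemma 6 conditionally on $\mathcal F_{t-1}$, and then the Cauchy–Schwarz inequality over $t$ and $\mathcal F_{t-1}$. With Lemma 5, this gives at every internal node

$$
r_v\le\sum_ur_u+A\sum_{u<u'}\sqrt{r_ur_{u'}}+\Delta,\qquad\Delta=O\Big(\sigma^{-1/2}m^{-1/4}+\frac{n\log m}{m}\Big).
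$$

Let $n_v$ be the number of leaves below $v$. Choose an integer $k$, depending only on $q$, with $\binom{2k}{k}\ge A+1$. We claim that $r_v\le\Delta n_v^{2k}$. If this holds for the children of $v$, of which there are at least two, then

$$
\frac{r_v}{\Delta}\le\sum_un_u^{2k}+(A+1)\sum_{u<u'}(n_un_{u'})^k\le\Big(\sum_un_u\Big)^{2k}=n_v^{2k}.
$$

By induction, $r_v\le\Delta n^{2k}$ at every node, whatever the shape of the tree.

At the root, $r_v$ is the divergence in statement 1. The excess classification error is at most $\mathbb E\|p_v^t-\hat y^t\|_1$, which is at most $\sqrt{2r_v}$ by Pinsker's inequality. At a hidden node, Lemma 5 and Pinsker's inequality give

$$
\mathbb E\,\|d_v(\operatorname{sign}o_v^t)-p_v^t\|_1\le\sqrt{2r_v}+O(\delta+n/m).
$$

Finally, round $t$ is good with probability $1-O(n/m)$. In that case, Lemmas 1(b) and 5(a) show that all hidden activations are within $N^{-2}$ of $\pm1$, and that each $\operatorname{sign}o_v^t$ is one of at most $N$ symbols.

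All these error terms are at most ε when $m\ge(n/(\sigma\varepsilon))^\alpha$ and $\alpha$ is large enough in terms of $q$. ∎

## Supplementary Note 2. Observable models and the lower bound for fixed features

Suppose that the context of $v$ is a leaf that holds a letter in one-hot form. Let $\Pi$ be the matrix of conditional probabilities of this letter given $s_v$. Summing over labels gives $\|L_{v,j}^+g\|_1\ge|(\Pi g)_j|$. To verify (2), it thus suffices to bound $\|\Pi g\|_\infty$ from below.

***Nonsingular trees.*** Let every node of a tree of depth $h$ carry a letter from one alphabet of size at most $q$, with each letter having probability at least $1/q$. Suppose that children are independent given their parent, and that all transition determinants have magnitude at least $1/q$. Let the label be any random function of the top letter. Summing out that letter gives a model as in Section 2.2.

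Take as the context of $v$ any leaf in the subtree of a sibling. Then $\Pi$ is the product of one reversed transition matrix and at most $h$ forward ones. By Bayes' rule, $|\det\Pi|\ge q^{-q-h-1}$. The entries of $\Pi$ lie in $[0,1]$, so Cramer's rule gives $\sigma=e^{-O(h)}$.

***Hidden Markov chains.*** Consider states $s_1,\dots,s_n$, observations $x_1,\dots,x_n$ and a label drawn from $s_n$. Let $v_1$ be the leaf $x_1$, and let $v_i$ have children $v_{i-1}$ and $x_i$. For $1<i<n$, the node $v_i$ has state $s_i$ and context $x_{i+1}$. The root $v_n$ carries the label. If every matrix $\Pi=P(x_{i+1}\mid s_i)$ satisfies $\|\Pi g\|_2\ge\sigma'\|g\|_2$, then (2) holds with $\sigma=\sigma'/q$.

***Proof of the proposition.*** The law (3) factorizes along the same chain-shaped tree, with one pixel per leaf. Each mean $\mathbb E s_i$ is $0$ or $n^{-2}$, so both states have probability at least $1/3$. With context $x_{i+1}$ and $g=(g_+,g_-)$,

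$$
\|L_0^+g\|_1\ge|g_++g_-|,\qquad\|L_1^+g\|_1\ge\tfrac12\big|g_++g_-+n^{-2}(g_+-g_-)\big| .
$$

Since $\|g\|_1=\max\{|g_++g_-|,|g_+-g_-|\}$, condition (2) holds with $\sigma=1/(3n^2)$. The label is a function of the input, so the divergence in the theorem equals the cross-entropy. This proves the first part.

For the second part, let $\chi_a(x)=\prod_jx_j^{a_j}$, and let $\mathbb E_0$ denote expectation under the uniform distribution. Parseval's identity gives $\sum_a\|\mathbb E_0[\chi_a\phi]\|_2^2\le2^{n/4}$. The average of $\|\mathbb E_0[\chi_a\phi]\|_2$ over the $2^{n-1}$ admissible vectors $a$ is therefore at most $2^{1/2-3n/8}$.

By convexity, $\log(1+e^{-z})\ge\log2-z/2$. For $\|w\|_2\le2^{n/4}$, it follows that

$$
\mathbb E_0\log\big(1+e^{-\chi_a\,w\cdot\phi}\big)\ge\log2-2^{n/4-1}\,\|\mathbb E_0[\chi_a\phi]\|_2 .
$$

The average of the right side over $a$ is at least $\log2-2^{-n/8}$. Finally, the input density in (3), relative to the uniform distribution, is at least $(1-n^{-2})^{n-1}\ge1-1/n$. Since the loss is nonnegative, the stated bound follows. ∎
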